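# The Price of Exact Core Points: A Sharp Threshold for Dynamic Approximate DBSCAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao showed that ρ-approximate DBSCAN is hard to maintain under insertions and deletions, and that it becomes easy once the definition of core point is also relaxed. Their hardness theorem is stated for every ρ ≥ 0. It assumes that unit-spherical emptiness checking (USEC) is hard.

We prove that there is a threshold at ρ = 2, and that it exists without any complexity assumption. For fixed dimensionality d and constant MinPts, every fixed ρ > 2 admits updates in O(log n (log log n)²) expected amortized time. For every fixed ρ < 2, d ≥ 5 and MinPts = 3, any algorithm needs Ω(log^{3/2} n/(log log n)²) amortized time per operation in the cell-probe model. The same lower bound holds in the plane, for every ρ, when MinPts may be linear in n. Relaxing the core points therefore provably lowers the cost of dynamic clustering.

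**Keywords:** Approximate DBSCAN; Dynamic Clustering; Cell-Probe Lower Bounds

## 1. INTRODUCTION

Density-based clustering makes two kinds of decisions: which points are dense enough to be *core points*, and which core points are close enough to be linked. DBSCAN [4] makes both exactly. Its *ρ-approximate* version [6] relaxes the second. The *ρ-double-approximate* version, proposed by Gan and Tao [7] for dynamic data, relaxes both.

**Is the Second Relaxation Necessary?** Theorem 2 of [7] argues that it is. It states that, for all ρ ≥ 0 and d ≥ 3, fully dynamic ρ-approximate DBSCAN needs Ω(n^{1/3}) time per operation unless USEC can be solved in o(n^{4/3}) time. Two issues remain.

The first is the assumption. A recent preprint [20] reports that it fails for d = 3. For d ≥ 5 it has been proved only for a restricted class of algorithms [3].

The second is the range of ρ. The proof in [7] needs a dummy non-core point to stay outside every cluster on "no" instances. Its construction guarantees this when 1 + ρ ≤ √2. That covers the small values used in practice, but not the whole statement.

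**Our Contributions.** Write

$$\mathrm{Up}(n)=\log n\,(\log\log n)^2,\qquad \mathrm{Low}(n)=\frac{\log^{3/2}n}{(\log\log n)^2},$$

so that Up(n) = o(Low(n)). Throughout, d and ρ are constants.

- **Easy Above 2.** For ρ > 2 and constant MinPts, fully dynamic ρ-approximate DBSCAN has expected amortized update time O(Up(n)). The Ω(n^{1/3}) bound is therefore false in this range.
- **Hard Below 2, Unconditionally.** For ρ < 2, d ≥ 5 and MinPts = 3, the amortized cost is Ω(Low(n)), even with randomization and bounded error. This includes exact DBSCAN. We also prove the USEC-based bound for all ρ < 2.
- **Two Separations.** Double approximation costs only O(Up(n)), and so does ρ-approximation without deletions. For 0 < ρ < 2, d ≥ 5 and MinPts = 3, both are thus strictly easier than fully dynamic ρ-approximation.
- **Hard in the Plane for Large MinPts.** If MinPts may be linear in n, the Ω(Low(n)) bound holds for all d ≥ 2 and all ρ.

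| method | setting | amortized cost | reference |
|---|---|---|---|
| ρ-approx., ρ > 2 | constant MinPts | O(Up(n)) | Theorem 1 |
| ρ-double-approx., ρ > 0 | any MinPts | O(Up(n)) | Theorem 1, refining [7] |
| ρ-approx., ρ > 0 | insertions only, constant MinPts | O(log n) | Theorem 1, refining [7] |
| both variants, any ρ | d ≥ 3, MinPts = 3, no errors | Ω(log n) | Theorem 2, via [17] |
| ρ-approx., ρ < 2 | MinPts = 3, no errors | not o(n^{1/3})† | Theorem 3 |
| ρ-approx., ρ < 2 | d ≥ 5, MinPts = 3 | Ω(Low(n)) | Theorem 4 |
| ρ-approx., any ρ | d ≥ 2, some MinPts = Θ(n) | Ω(Low(n)) | Theorem 4 |

†unless USEC in ℝ^d can be solved in o(n^{4/3}) time

**Table 1: Cost per update or two-point query (fully dynamic unless stated)**

Sections 2 and 3 give the definitions and discuss earlier work. Section 4 presents the algorithms. Section 5 reduces a problem on lines to clustering, and Section 6 proves the lower bound for that problem. Section 7 concludes.

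## 2. PRELIMINARIES

**ρ-Approximate DBSCAN.** Let P be a set of points in ℝ^d, and let B(p, r) be the closed ball of radius r around p. A point p ∈ P is *core* if B(p, ε) contains at least MinPts points of P. A *legal clustering* is formed in two steps.

1. Choose a graph on the core points that joins every pair within distance ε, and no pair farther apart than (1+ρ)ε. Each connected component (CC) starts a cluster.
2. Add each non-core point p to every cluster with a core point in B(p, ε). Optionally, add it to clusters with a core point in B(p, (1+ρ)ε).

The case ρ = 0 is exact DBSCAN.

**Double Approximation.** Here p must be declared core if B(p, ε) contains at least MinPts points, and non-core if B(p, (1+ρ)ε) contains fewer than MinPts. Otherwise either label is allowed. The two steps are unchanged.

**USEC.** Given n points in ℝ^d, each red or blue, decide whether some red point is within distance 1 of some blue point.

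**The Cell-Probe Model.** Memory consists of cells whose contents and addresses have Θ(log n) bits. The cost of an operation is the number of cells it reads or writes. Computation, a random tape and the index of the current operation are free. Lower bounds in this model apply to every word-RAM algorithm.

## 3. PROBLEM DEFINITION AND STATE OF THE ART

**Dynamic Clustering.** The set P starts empty and undergoes at most n operations, with n known in advance. An operation is an insertion, a deletion, or a *C-group-by query* [7]. A query specifies Q ⊆ P and receives the non-empty sets C ∩ Q, where C ranges over the clusters. All queries between two updates must refer to one legal clustering.

Our lower bounds use only |Q| ≤ 2. An algorithm has *amortized cost* T if its expected total cost on every such sequence is at most nT. It has *bounded error* if, on every fixed sequence, each answer is legal with probability at least 2/3.

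In the cell-probe results, ε and all coordinates are integers of absolute value at most n^C, for a sufficiently large constant C. Logarithms are binary, and n is sufficiently large.

**Earlier Lower Bounds.** We know of no published super-logarithmic cell-probe bound for ρ-approximate DBSCAN. For other problems, Larsen [12] obtained such bounds by combining the chronogram method [5] with cell sampling [16]. His argument needs answers of many bits.

The closest work to ours is that of Larsen, Weinstein and Yu [13]. They reached Low(n) for one-bit answers, such as range parity, using polynomial approximation. Larsen and Yu [14] extended this to biased answers and to reachability. Ko obtained Ω((log n/log log n)²) for the multiphase problem with inner product [9], and has also treated disjointness [10] and amortization [11]. A tight bound for range parity is reported in [21]. We know of no reduction from these problems to DBSCAN with fixed d and constant MinPts.

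**Techniques.** We follow the outline of [13], and handle amortization by stopping at a random time (cf. [11, 19]). In our hard sequence almost every answer is "no", so predicting a random answer is trivial and cannot be the source of hardness. Instead, we compare ordinary queries with queries *planted* on an inserted line (Lemma 6). That lemma resembles the sampling argument for smooth codes [8].

The quadratic lifting to five dimensions is classical (see [2]). A four-point path like that of Section 5.1 also limits the accuracy of differentially private DBSCAN [18].

## 4. ALGORITHMS ABOVE THE THRESHOLD

### 4.1 A Grid Graph with Anchors

We use a finer version of the grid graph of [7]. Impose a grid of side Θ(ε) whose cells have diameter at most γε, for a constant 0 < γ ≤ 1. Two cells are *near* if their closures are within distance ε. Each cell is near O(1) cells, including itself.

Some non-empty cells will be *active*. The graph 𝔾 joins every two active cells that are near each other. For each CC of 𝔾, we output one cluster: the points whose cells are near some cell of that CC.

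LEMMA 1. *Let γ ≤ λ ≤ ρ/2. The output is legal if (i) every core point lies in an active cell, and (ii) every active cell c has an anchor, that is, a core point that lies in a cell near c and is within λε of every location in c.*

PROOF. Join two core points if their cells are in the same CC of 𝔾 and their distance is at most (1+ρ)ε. By (i), this includes every pair within distance ε.

Each core point equals, or is joined to, the anchor of its cell. The anchors of two near active cells are within (1+2λ)ε, so they too are equal or joined. Hence the CCs of this graph correspond one-to-one to those of 𝔾. A core point is output only in its own cluster, because all active cells near its cell lie in one CC.

Let p be non-core. Any core point in B(p, ε) lies in an active cell near the cell of p, so all mandatory assignments are made. If p is assigned through an active cell c, then it is within (γ+1+λ)ε ≤ (1+ρ)ε of the anchor of c. That assignment is therefore allowed. □

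### 4.2 Avoiding the Core Test

Let ρ > 2, γ = min{1, (ρ−2)/4} and λ = 1+2γ. Call a cell *dense* if it contains at least MinPts points, all of which are then core. A non-empty cell c is treated as follows.

- If c is near a dense cell, it is active. Any point of the dense cell is an anchor.
- Otherwise, the cells near c contain O(MinPts) points in total. We test the points of c by brute force, and c is active if and only if one of them is core.

Both conditions of Lemma 1 hold. In the first case the algorithm never learns which points of c are core, because its output is legal whichever they are.

### 4.3 Performance Guarantees

The next two theorems are proved in the appendix.

THEOREM 1. *For any fixed d, the following problems have always-correct algorithms with query time O(|Q| log n):*

*(a) fully dynamic ρ-approximate DBSCAN with fixed ρ > 2 and constant MinPts, with expected amortized update time O(Up(n));*

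*(b) fully dynamic ρ-double-approximate DBSCAN with fixed ρ > 0 and any MinPts, with the same update time;*

*(c) insertion-only ρ-approximate DBSCAN with fixed ρ > 0 and constant MinPts, with amortized update time O(log n).*

A routine reduction from graph connectivity shows that (a) and (b) are optimal up to a factor of (log log n)² when d ≥ 3.

THEOREM 2. *For fixed d ≥ 3 and ρ ≥ 0, and MinPts = 3, every always-correct fully dynamic algorithm for either variant has amortized cost Ω(log n).*

## 5. DYNAMIC HARDNESS BELOW THE THRESHOLD

### 5.1 The Mirror Construction

The algorithm above may link two dense cells at distance about 3ε without examining the points between them. When ρ < 2, this is no longer allowed.

Fix 0 ≤ ρ < 2, a constant 0 < γ ≤ (2−ρ)/20, and a unit vector e. In a *narrow emptiness instance*, distinct red points are inserted into B(−εe, γε). A query gives a blue point p ∈ B(0, γε) and asks whether B(p, ε) contains a red point.

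LEMMA 2. *After six initial insertions, each operation of a narrow emptiness instance can be simulated by O(1) operations of ρ-approximate DBSCAN with MinPts = 3.*

PROOF. Define the *mirror image* of a point y as ȳ = (1−2γ)εe − y. Insert three distinct points s₁, s₂, s₃ on the segment from −1.5εe to −1.6εe, together with their images. Insert each red point together with its image.

Call the red points and s₁, s₂, s₃ the *low group*, and call their images the *high group*. Each group has diameter at most ε, so all its points are core and share a cluster. Along e, the low group has coordinates at most −(1−γ)ε, and the high group at least (2−3γ)ε. The groups are thus at least (3−4γ)ε > (1+ρ)ε apart.

To answer a query p:

1. Insert p and p̄.
2. Issue the C-group-by query {s₁, s̄₁}. Answer "yes" if the two points share a cluster.
3. Delete p and p̄.

We have 0 < dist(p, p̄) ≤ ε. The ball B(p, ε) misses s₁, s₂, s₃ and the high group. So p is core exactly when this ball contains a red point r. By symmetry, p̄ is core exactly when p is.

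If r exists, then r, p, p̄, r̄ is a path of mandatory edges between the groups. Otherwise the two groups contain all the core points, and no edge between them is allowed. □

THEOREM 3. *Fix d and 0 ≤ ρ < 2. Suppose that an always-correct fully dynamic ρ-approximate DBSCAN algorithm for real inputs, with MinPts = 3, takes o(n^{1/3}) amortized time per operation. Then USEC in ℝ^d can be solved in o(n^{4/3}) time (expected, if the algorithm is randomized).*

PROOF. Set ε = 1 and sort the points into grid cells of diameter γ/2. Consider a cell with red points and a cell with blue points, whose centers are at distance D. If D ≤ 1−γ/2, the answer is "yes". If D > 1+γ/2, the pair can be ignored. Otherwise the pair is a narrow instance after translation. Each cell takes part in O(1) such instances, so their total size is O(n). Apply Lemma 2 to each. □

### 5.2 From Lines to Balls

To remove the assumption, we need a problem whose hardness can be proved. Set

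$$A=\lfloor n^{1/10}\rfloor,\qquad h=n^2,\qquad N=hA^2 .$$

For real (a, b) ∈ [0, N)², the function x(u) = ⌊au+b⌋ on u ∈ {0, …, A−1} is a *digital line*. Its points (u, x(u)) lie in

$$\Gamma=\{0,\dots,A-1\}\times\{0,\dots,hA^3-1\}.$$

The *line membership problem* has n rounds. Each round inserts a digital line, and then asks whether a given point of Γ lies on some inserted line.

LEMMA 3. *Any cell-probe structure for line membership that answers each query correctly with probability at least 2/3 makes Ω(n·Low(n)) expected probes on some sequence. This holds even if queries may write to memory.*

Section 6 is devoted to the proof. To apply the lemma, we turn linear inequalities into balls of a common radius.

LEMMA 4. *Let y, g be vectors of a fixed dimension, let y₀, g₀ be reals, and put δ = y₀ − ⟨g, y⟩ − g₀. Suppose that all entries have absolute value at most V and that |δ| ≥ 1/V, where V is sufficiently large. For Λ ≥ V⁶, set ε = Λ⁴ and*

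$$p=(\Lambda^2y,\ \Lambda y_0),\qquad r=(\Lambda^3g,\ \zeta-\Lambda^4),\qquad \zeta=\Lambda g_0+\Lambda^2\|g\|^2/2 .$$

*Then dist(p, r) ≤ ε if and only if δ < 0, even after r is moved by O(V). Moreover, p is within o(ε) of the origin, and r is within o(ε) of (0, …, 0, −ε).*

PROOF. Expanding the squares gives

$$\mathrm{dist}(p,r)^2-\epsilon^2=2\Lambda^5\delta+\Lambda^4\|y\|^2+(\Lambda y_0-\zeta)^2 .$$

The last two terms, and the effect of moving r, are O(Λ⁴V⁴). The first term has absolute value at least 2Λ⁴V⁵, so it determines the sign. The locations of p and r follow from their definitions. □

### 5.3 The Unconditional Bounds

THEOREM 4. *In the cell-probe model, every bounded-error fully dynamic ρ-approximate DBSCAN algorithm has amortized cost Ω(Low(n)) in each of these settings:*

*(a) fixed d ≥ 5, fixed 0 ≤ ρ < 2, and MinPts = 3;*

*(b) fixed d ≥ 2, any ρ ≥ 0, and a suitable MinPts = Θ(n).*

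PROOF. We simulate n rounds of line membership with O(n) clustering operations and apply Lemma 3. Extra dimensions are filled with zeros.

*A margin.* Given a digital line x, consider the polygon of all (a, b) with x(u) ≤ au+b ≤ x(u)+1 for every u. It is bounded and has non-empty interior. At a vertex, a and b are multiples of 1/|u−u′| for some u ≠ u′. So the slack of each constraint at a vertex is either 0 or at least 1/A.

Let (a, b) be the centroid of three non-collinear vertices. Every slack there is at least 1/(3A). For (u, v) ∈ Γ, put Δ = v − au − b + 1/2. Then

- |Δ| ≤ 1/2 − 1/(3A) if (u, v) lies on x;
- |Δ| ≥ 1/2 + 1/(3A) otherwise.

We use Lemma 4 with V = n^{O(1)} and V ≥ n, and with an integer Λ = n^{O(1)}. A point r created in round j is rounded to an integer point whose first coordinate is j modulo n. This moves it by O(V) and keeps the inserted points distinct.

*Part (a).* Take y = (u, v, u², uv) and y₀ = v². Then Δ² − 1/4 = y₀ − ⟨g, y⟩ − g₀, where g and g₀ depend only on x. Lemma 4 maps lines to red points and queries to blue points in ℝ⁵. A blue point is within ε of a red point exactly when the query lies on the line.

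This is a narrow emptiness instance, so Lemma 2 applies. Choose 1/γ to be an integer dividing Λ, and choose integer points s₁, s₂, s₃. All coordinates are then integers.

*Part (b).* Take y = u and y₀ = v, so that the query becomes p = (Λ²u, Λv). Lemma 4 gives a point r⁺ near (0, −ε) that is within ε of p exactly when Δ < 1/2. Applying the lemma to −v and reflecting gives a point r⁻ near (0, ε) that is within ε of p exactly when Δ > −1/2. So each line puts two points in B(p, ε) if it contains the query, and one otherwise.

Set MinPts = n+2, and start with n padding points within o(ε) of (0.9ε, 0). To insert a line, insert r⁺ and r⁻ and delete one padding point. To answer a query, insert p, ask the query {p}, and delete p.

The number of points in B(p, ε) is n+1 plus the number of lines through the query. The other points form three groups, each of size at most n and more than ε from the other two. None of those points is core. Hence p belongs to a cluster exactly when the answer is "yes". □

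**Remark.** The deletions in part (a) can be avoided by discarding the writes made during a simulated query. In that setting, an insertion-only algorithm therefore needs Ω(Low(n)) *worst-case* time. The amortization in Theorem 1(c) is essential.

## 6. HARDNESS OF LINE MEMBERSHIP

### 6.1 The Hard Distribution

Cut each column of Γ into *bins* of h consecutive points. There are A⁴ bins. A *random line* is obtained by drawing (a, b) uniformly from [0, N)². For a line x, define two distributions:

- μₓ is uniform on the A points of x;
- νₓ is uniform on the union of the A bins that x meets.

Let ν = Eₓ νₓ. We write μₓf for the mean of a function f under μₓ, and likewise for other distributions.

In the *hard sequence*, all lines are random, all queries follow ν, and all choices are independent. A line has at most one point in any bin, so each answer is "yes" with probability at most n/h = 1/n.

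A function fixed in advance can hardly tell a random line from the bins around it. The appendix proves:

LEMMA 5. *Let f map Γ into the unit ball of a Euclidean space. For a random line x,*

$$\mathbb E\,\|\mu_xf-\nu_xf\|^2\le 20/A .$$

### 6.2 Short Tests Cannot Detect Planted Queries

We now extend Lemma 5 to functions that consult a memory built from the lines. Consider jointly distributed random variables with these properties:

- X = (x₁, …, xₘ) consists of m ≥ √n independent random lines.
- R is independent of X, and Y has entropy at most m.
- M′ is a memory state determined by (R, Y).
- M is a memory state that differs from M′ in at most m log² n cells in expectation.

A *K-test* is a procedure determined by (R, Y). Given q ∈ Γ and an independent random seed, it reads K cells of M adaptively and outputs a number in [−1, 1]. Let φ(q) be its output averaged over the seed. Let J be uniform in {1, …, m} and independent of everything else.

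LEMMA 6. *If K ≤ log n/(10⁴ log log n), then with probability 1 − o(1),*

$$|\mu_{x_J}\varphi-\nu_{x_J}\varphi|\le n^{-1/100}.$$

PROOF. We estimate φ from a message too short to say much about a typical line. Put σ = log⁻⁵ n and η = A^{−1/3}. Let U₁, …, U_K be fresh random sets, each containing every address independently with probability σ.

*Step 1: The message.* An *item* is a pair (q, seed). Every item starts alive, with weight W₀ = 1. For k = 1, …, K, define a vector fₖ(q), indexed by addresses, by

fₖ(q)[α] = Pr_seed[the item is alive before stage k, and its k-th read is at α].

Its entries sum to at most 1. Call α *popular* at stage k if the mean of fₖ(·)[α] over some bin is at least η. At most A⁴/η addresses are popular.

An alive item whose k-th read is at α is updated as follows.

- If α is popular, set Wₖ = Wₖ₋₁.
- If α is unpopular and in Uₖ, set Wₖ = Wₖ₋₁/σ.
- Otherwise the item dies, and its weight is 0 from now on.

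For each stage k, the message Z lists the addresses that are popular or in Uₖ and at which M differs from M′, together with their contents in M. Its expected length, and hence its entropy, is at most

$$O\big(K\log n\,(\sigma m\log^2 n+A^4/\eta)\big)\le m .$$

Let 𝒱 = (R, Y, U₁, …, U_K, Z). By induction on k, 𝒱 determines which items are alive, their weights, and everything they have read.

Let φₖ(q) be the average over the seed of Wₖ times the test's true output. Then φ₀ = φ and |φ_K| ≤ σ^{−K}. Furthermore, 𝒱 determines f₁, …, f_K and φ_K.

*Step 2: Most inserted lines are regular.* Call a line x *k-regular* if ‖μₓfₖ − νₓfₖ‖ ≤ η. Call it *regular* if it is k-regular for every k, and also

$$|\mu_x\varphi_K-\nu_x\varphi_K|\le\eta\sigma^{-K}.\tag{1}$$

Fix 𝒱. By Lemma 5 and Markov's inequality, a fresh random line is irregular with probability at most θ = 20(K+1)A^{−1/3}.

Since R and the sets Uₖ are independent of X, the mutual information I(X; 𝒱) is at most 2m. The lines are independent, so ∑ⱼ I(xⱼ; 𝒱) ≤ 2m. Applying the data processing inequality to the event that xⱼ is irregular gives

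$$\Pr[x_j\text{ is irregular}]\cdot\log(1/\theta)\le I(x_j;\mathcal V)+1 .$$

Hence x_J is irregular with probability at most 3/log(1/θ) = o(1).

*Step 3: Sampling preserves both means.* Condition on X, R, Y, M, J and U₁, …, Uₖ₋₁. This determines whether x = x_J is k-regular. Suppose that it is, and let π be either μₓ or νₓ.

For an unpopular α we have νₓfₖ[α] ≤ η, because νₓ is a mixture of uniform distributions on bins. By k-regularity, πfₖ[α] ≤ 2η. Now

$$\pi\varphi_k-\pi\varphi_{k-1}=\sum_{\alpha\text{ unpopular}}c_\alpha\Big(\frac{\mathbf 1[\alpha\in U_k]}{\sigma}-1\Big),$$

where the c_α are fixed and satisfy |c_α| ≤ σ^{−(k−1)} πfₖ[α]. The summands are independent with mean zero. Their total variance is at most 2ησ^{−2K}. By Chebyshev's inequality,

$$|\pi\varphi_k-\pi\varphi_{k-1}|\le\eta^{1/3}\sigma^{-K}\tag{2}$$

except with probability 2η^{1/3}.

Take a union bound over k and the two choices of π. The probability that x_J is regular while some instance of (2) fails is at most 4Kη^{1/3} = o(1). So, with probability 1 − o(1), inequality (1) and all instances of (2) hold. Adding them gives

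$$|\mu_x\varphi-\nu_x\varphi|\le(2K+1)A^{-1/9}\sigma^{-K}\le n^{-1/100},$$

since σ^{−K} ≤ n^{1/2000}. □

### 6.3 Proof of Lemma 3

We use the following result of Buhrman, Cleve, de Wolf and Zalka [1]. For 0 < ξ ≤ 1/3, some real polynomial of degree O(√(s log(1/ξ))) is within ξ of the NOR function at every point of {0,1}^s.

Suppose that a structure makes at most nT expected probes on the hard sequence, where T = c·Low(n) for a small constant c > 0. We construct a test that contradicts Lemma 6.

*Step 1: Choosing an epoch.* Let mᵢ = ⌈√n⌉·⌈log⁴ n⌉^i, and let L be the largest index with m_L ≤ n/2. Then L = Θ(log n/log log n).

Choose τ uniformly from the last ⌈n/2⌉ rounds, and let M be the memory just before the query of round τ. *Window i* runs from the insertion of round τ−mᵢ+1 through the insertion of round τ. For 1 ≤ i ≤ L, *epoch i* is window i minus window i−1.

Each operation falls in window i with probability at most 2mᵢ/n. The window therefore makes at most 2mᵢT expected probes. The query of round τ makes at most 2T. So there is a fixed i for which this query reads, in expectation, at most 2T/L cells last written in epoch i.

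For this i, define:

- X: the m = mᵢ − mᵢ₋₁ lines inserted in epoch i;
- R: the random tape, τ, and all operations before window i;
- Y: the addresses written in window i−1, with their contents in M;
- M′: the memory at the start of window i, overwritten by Y.

Then R is independent of X, and Y has entropy O(mᵢ₋₁T log n) ≤ m. The states M and M′ differ only in cells last written in epoch i. The expected number of these is at most 2mᵢT ≤ m log² n. The setting of Section 6.2 therefore applies.

*Step 2: A function that detects planted queries.* Given R, the query algorithm is a deterministic decision tree over M. We may assume that it reads no cell twice and keeps its own writes privately.

Let s = ⌈100T⌉ and t = ⌈100T/L⌉. Define F(q) = 1 if the query q answers "no" after at most s reads, of which at most t are at cells where M and M′ differ. Otherwise let F(q) = 0.

The query of round τ follows ν independently of the past. Correctness and Markov's inequality give

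$$\mathbb E[\nu F]\ge 2/3-1/n-1/50-1/50 .$$

Let ν̂ be the average of the distributions ν_{x₁}, …, ν_{xₘ}. Both ν̂ and ν are uniform within bins. The mass that ν̂ gives to a bin has mean ν(bin) and variance at most ν(bin)/m. By Cauchy–Schwarz, E‖ν̂ − ν‖₁ ≤ √(A⁴/m) = o(1). Hence E[ν_{x_J}F] ≥ E[νF] − o(1).

Replacing the query of round τ by a point of x_J gives a valid sequence, chosen independently of the tape, whose correct answer is "yes". So E[μ_{x_J}F] ≤ 1/3, and

$$\mathbb E[\nu_{x_J}F-\mu_{x_J}F]\ge 1/4 .\tag{3}$$

*Step 3: Approximating F by a test.* For S ⊆ {1, …, s} with |S| ≤ t, define the *S-run* of q as follows. Run the query for at most s reads. Answer the j-th read from M if j ∈ S, and from M′ otherwise.

Let G_S(q) = 1 if this run answers "no" and, for every j ∈ S, makes a j-th read at a cell where M and M′ differ. Otherwise let G_S(q) = 0. Let z^S(q) ∈ {0,1}^s mark the reads j ∉ S that this run makes at cells where M and M′ differ. Then

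$$F(q)=\sum_S G_S(q)\cdot\mathrm{NOR}(z^S(q)).$$

Indeed, a term equals 1 exactly when the S-run is the true run, answers "no", and has S as its set of differing reads. At most one S can qualify.

The sum has D ≤ (s+1)^t terms. Let Ψ approximate NOR within 1/(100D), and put

$$\tilde F(q)=\sum_S G_S(q)\,\Psi(z^S(q)).$$

Then |F̃ − F| ≤ 1/100 everywhere. Since t = O(c√(log n)/log log n), we can take Ψ of degree

$$K_0=O\big(\sqrt{s\,t\log\log n}\big)=O(c\log n/\log\log n).$$

For small enough c, K = t + K₀ meets the condition of Lemma 6.

Expand Ψ on the cube as

$$\Psi(z)=\sum_{|I|\le K_0}\hat\Psi(I)\,(-1)^{\sum_{j\in I}z_j}.$$

This sum has D′ ≤ (s+1)^{K₀} terms, and each coefficient has absolute value at most 2. Consider the following test.

1. Choose S and I uniformly.
2. Perform the S-run, which reads at most t cells of M.
3. Read from M the at most K₀ cells that this run visited at the positions in I.
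4. Output $\tfrac12\,G_S(q)\,\hat\Psi(I)\,(-1)^{\sum_{j\in I}z^S_j(q)}$.

After padding with dummy reads, this is a K-test with φ = F̃/(2DD′). Moreover, DD′ ≤ (s+1)^K ≤ n^{1/5000}. By Lemma 6, with probability 1 − o(1),

$$|\mu_{x_J}\tilde F-\nu_{x_J}\tilde F|\le 2n^{1/5000-1/100}=o(1).$$

Since F takes values in [0, 1], the left side of (3) is at most 1/50 + o(1). This contradiction proves Lemma 3. □

## 7. CONCLUSIONS

For d ≥ 5 and MinPts = 3, the complexity of fully dynamic ρ-approximate DBSCAN changes at ρ = 2. Above that value it is log n, up to powers of log log n. Below it, exact core points make the problem provably harder, while double approximation (ρ > 0) avoids the extra cost.

We do not settle ρ = 2 itself. For constant MinPts, our super-logarithmic bound does not cover d = 3 or 4. We also do not claim that the exponent 3/2 is optimal: by Theorem 3, the true cost below the threshold is polynomial wherever USEC is hard.

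## APPENDIX

### Proof of Theorem 1

Store the grid cells and their points in balanced search trees. A cell receives a graph vertex when it first becomes non-empty, and the vertex is isolated while the cell is inactive.

For (a) and (b), maintain 𝔾 with the Las Vegas structure of [15]. It handles an edge update in O(Up(n)) expected amortized time, and keeps a spanning forest that changes by O(1) edges per update. Euler-tour trees on this forest return a CC identifier in O(log n) time. A query fetches O(1) identifiers per point and sorts them.

*(a)* Under the rule of Section 4.2, the status of a cell depends only on the cells near it. An update therefore re-examines O(1) cells, in O(log n + MinPts²) time, and changes O(1) edges.

*(b)* Take γ = λ = min{1, ρ/2}. A non-empty cell is active if the cells near it contain at least MinPts points in total. Declare exactly the points in active cells to be core. The cells near the cell of p cover B(p, ε) and lie inside B(p, (1+2γ)ε), so these labels are allowed. Lemma 1 applies, with any point of an active cell as its anchor. An update changes O(1) counters and edges.

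*(c)* Use the same γ and λ. A cell is active if it contains a core point, which serves as its anchor. An inactive cell has fewer than MinPts points, and for each such point p we store |B(p, ε) ∩ P|.

An insertion adjusts O(MinPts) of these counts. If the new point falls in an inactive cell, we compute its count by scanning the near cells. Each cell causes at most MinPts scans, so each point is scanned O(MinPts) times. Edges are never removed, so a union-find structure maintains the CCs. □

### Proof of Theorem 2

Pătraşcu and Demaine [17] give a distribution over sequences of k^{O(1)} edge updates and connectivity queries, on an initially empty graph with k vertices. On it, every always-correct structure with O(log k)-bit cells makes Ω(log k) expected probes per operation. A fixed initial memory does not help, since it can be built into the algorithm.

Take ε = 1 and g = ⌈ρ⌉+2. For vertices a, b ∈ {1, …, k}, define these sets of integer points:

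- row a: {(z, ag, 0) : 0 ≤ z ≤ (k+1)g};
- column b: {(bg, z, g) : 0 ≤ z ≤ (k+1)g};
- pillar (a, b): {(bg, ag, z) : 0 < z < g}.

Insert all rows, all columns and all pillars (a, a). Represent an edge {a, b} with a < b by pillar (a, b), which has O(1) points.

Every point other than the ends of rows and columns is core. Pillar (a, b) joins row a to column b. Any other two of the sets are at least g > 1+ρ apart. So vertices a and b are connected exactly when the points (g, ag, 0) and (g, bg, 0) share a cluster.

Let k be a sufficiently small power of n. Run independent copies of the hard sequence, deleting the remaining edges after each, until Θ(n) operations have been used. Conditioned on the random tape and the past, each copy costs Ω(log n) expected probes per operation. □

### Proof of Lemma 5

Let g(q) be f(q) minus the mean of f over the bin of q. Then ‖g‖ ≤ 2, g sums to zero on every bin, and

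$$\mu_xf-\nu_xf=\frac1A\sum_u g(u,x(u)).$$

Expand the expected squared norm. The diagonal terms contribute at most 4/A.

Fix u ≠ u′, and let π(v, v′) = Pr[x(u) = v and x(u′) = v′]. For an integer j with |j| < h, translate (a, b) by j(1, −u)/(u′−u). This preserves x(u) and adds j to x(u′). The translation has ℓ₁-length at most hA, so it changes the uniform distribution on [0, N)² by at most hA/N = 1/A in total variation. Therefore

$$\sum_{v,v'\in\mathbb Z}|\pi(v,v')-\pi(v,v'+j)|\le 2/A .$$

Let π̄(v, v′) be the mean of π(v, ·) over the bin of (u′, v′). Summing the last inequality over |j| < h and dividing by h gives ‖π − π̄‖₁ ≤ 4/A.

Under π̄, the inner product ⟨g(u, v), g(u′, v′)⟩ has mean zero, because g sums to zero on every bin. This inner product has absolute value at most 4, so its mean under π is at most 16/A. The off-diagonal terms thus contribute at most 16/A, for a total of 20/A. □
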